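# Contextual Ranking and Selection with Many Alternatives under a Gaussian Process Prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** In contextual ranking and selection, a fixed sampling budget is used to find the best alternative for every context. Gaussian process (GP) models share information between contexts, yet the known rate function for finitely many alternatives and contexts does not depend on the kernel. We study $K\to\infty$ alternatives whose rewards are independent draws from a known GP with continuous paths on a compact context space. The noise is Gaussian, the budget is $bK$, and the probability of false selection is averaged over the prior. For non-integer $b$, we prove that the best polynomial decay exponent over all adaptive policies is $\min\{1/v-1,\alpha\}$. Here $v$ is the smallest worst-case fraction of prior variance that $\lfloor b\rfloor$ observations leave unexplained, and $\alpha$ is the optimal exponent with two alternatives. We show that $\alpha=1/2$ for finitely many contexts and for the squared exponential kernel on a cube. With squared exponential or Matérn kernels, slightly more than one sample per alternative suffices for a continuum of contexts, whereas $m$ independent contexts need $m$. For finitely many contexts, the GP-C-OCBA policy attains the optimal exponent once it is given a suitable initialization and a cap on the leader's samples. With the same initialization and no perfectly correlated contexts, the error of the integrated knowledge gradient stays bounded away from zero at every linear budget.

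## 1 INTRODUCTION

Ranking and selection (R&S) is the problem of finding the best of several alternatives from noisy simulation output. In its contextual version, the reward of an alternative depends on a context, such as a patient profile or a market condition, and a selection is needed for each context. A policy is judged by its probability of false selection ($PFS$), either averaged over contexts or at the worst context.

Cakmak, Gao, and Zhou [4] model each alternative by a separate Gaussian process over the contexts and propose the GP-C-OCBA policy. In their experiments it clearly outperforms C-OCBA [10], which treats the contexts as independent. Their theory does not explain this. When the budget grows on a fixed problem, the data overwhelm the prior and the kernel disappears from the rate function. They ask whether an advantage of the GP model can be proved. Their largest experiments suggest where to look, since these start with fewer samples than there are alternative-context pairs.

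In this work, the budget per alternative stays bounded while the number of alternatives $K$ grows. We ask how many samples per alternative are needed, how fast the $PFS$ can decay, and which policies attain that rate. Unlike [4], which fixes the reward function, we average the $PFS$ over the GP prior.

The rate results for contextual R&S that we know keep $K$ fixed. The works [4, 7, 10] extend the static large deviations analysis of [11], and [26] studies posterior convergence rates. Static exponents need not be attainable by adaptive policies [5, 12, 20]. Look-ahead and linear-model procedures are given in [18, 25]. For continuous contexts, [6] proves consistency of the integrated knowledge gradient (IKG) of [22]. The closest contextual result is [17], which gives upper bounds on the prior-averaged $PFS$ of GP predictors under non-adaptive random designs. Without contexts, budgets linear in $K$ suffice under an indifference zone [14, 19, 28]. For fixed $K$, near ties make the prior-averaged error decay polynomially in the budget [2, 15]. None of these works determines what contexts cost when $K$ is large. Our contributions are the following.

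- We determine the optimal polynomial exponent of the $PFS$ over all adaptive policies at budget $bK$, for non-integer $b$ and any known common GP prior with continuous paths on a compact context space. The problem separates into a classical design problem for one GP and the selection problem with two alternatives. The exponent is explicit for finitely many contexts and for the squared exponential kernel, and it depends on the kernel.

- We quantify the value of correlation. With squared exponential or Matérn kernels, the critical budget is $K$, even for a continuum of contexts. With $m$ independent contexts it is $mK$. For finitely many contexts, we find how weak the correlations may be before this saving is lost, and we show that they need not be known.

- For finitely many contexts, we prove that GP-C-OCBA attains the optimal exponent, given an optimal initial design, a pilot sample of size $o(K)$, and a cap on the leader's samples. Without the optimal design, it attains any smaller exponent within a constant factor in budget.

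- With the same initialization and no perfectly correlated contexts, we prove that the $PFS$ of IKG does not tend to zero at any linear budget. In this regime the cheaper of the two indices is also the more accurate.

## 2 PROBLEM FORMULATION

The alternatives are $k\in\{1,\dots,K\}$, and the contexts form a compact metric space $\mathcal C$. When $\mathcal C$ is finite we write $m=|\mathcal C|$. Sampling the pair $(k,c)$ returns a noisy observation of the reward $F(k,c)$. The best alternative at $c$ is $\pi^*(c)=\arg\max_kF(k,c)$.

A policy chooses each pair using past observations and, possibly, private randomness. After at most $B$ samples it reports a measurable map $\pi^B$ from contexts to alternatives. Define

$$PFS^B(c)=P\big(\pi^B(c)\ne\pi^*(c)\big),$$

where the probability is over the rewards, the noise, and the policy. For a probability measure $w$ with full support on $\mathcal C$, the expected and worst-case objectives are

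$$PFS_E^B=\int PFS^B(c)\,w(dc),\qquad PFS_M^B=\sup_{c}PFS^B(c).$$

The symbol $\sim$ stands for either $E$ or $M$. We write $p_\sim(K,B)$ for the infimum of $PFS^B_\sim$ over all policies. It is nonincreasing in $B$.

## 3 STATISTICAL MODEL

The following assumption is in force throughout. The model is known and does not vary with $K$ unless we say otherwise.

**Assumption 3.1.**

1. The functions $F(k,\cdot)$ are independent centered GPs with continuous paths and a common kernel $\Sigma_0$, with $\Sigma_0(c,c)=1$.
2. The noise terms are independent of each other and of $F$. At context $c$ they have law $\mathcal N(0,\sigma^2(c))$, where $\sigma$ is continuous and $0<\sigma_-\le\sigma(c)\le\sigma_+$.

A common continuous prior mean and a continuous positive prior variance can be removed by standardizing each context, which leaves $\pi^*$ unchanged.

A *design* $D$ is a finite list of contexts, with repetitions allowed. Observing one alternative on $D$ leaves the posterior variance

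$$\Sigma_D(c)=1-\Sigma_0(c,D)\big(\Sigma_0(D,D)+\operatorname{diag}\sigma^2(D)\big)^{-1}\Sigma_0(D,c).$$

Under any policy, the alternatives remain independent GPs given the history, and the usual update formulas apply (see, e.g., [3]). After $t$ samples, $\mu_t(k,c)$, $\Sigma_t(k,c)$, and $\Sigma_t(c,c';k)$ denote the posterior mean, variance, and covariance. The number of samples taken at $(k,c)$ is $N_t(k,c)$.

The kernel enters our results through

$$v_n=\min_{|D|=n}\ \max_{c\in\mathcal C}\Sigma_D(c),\qquad g_n=\frac1{v_n}-1 .$$

A minimizer is called a G-optimal design. This is the maximum mean squared error criterion for computer experiments [24]. The number $g_n$ is the largest gain in precision that $n$ observations can guarantee at all contexts at once. In particular, $g_0=0$.

**Lemma 3.2.** *If $c$ occurs $N$ times in $D$, then*

$$\frac1{1+|D|/\sigma_-^2}\le\Sigma_D(c)\le\frac{\sigma^2(c)}{N}.\tag{1}$$

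*Moreover, $|\sqrt{\Sigma_D(c)}-\sqrt{\Sigma_D(c')}|\le\sqrt{2-2\Sigma_0(c,c')}$, and $v_n$ decreases to $0$.*

*Proof.* The upper bound in (1) is the mean squared error of the sample mean. For the lower bound, write

$$F(k,\cdot)=F(k,c)\,\Sigma_0(\cdot,c)+R(\cdot),\tag{2}$$

where $R$ is independent of $F(k,c)$. Even if $R$ is revealed, each observation adds at most $\sigma_-^{-2}$ to the precision of $F(k,c)$. The second claim is the triangle inequality for posterior standard deviations. The third follows from the first two by replicating a fine finite net of $\mathcal C$. ∎

## 4 THE OPTIMAL RATE

Define the lower and upper exponents of the problem with two alternatives by

$$\alpha^-_\sim=\liminf_{B\to\infty}\frac{-\log p_\sim(2,B)}{\log B},\qquad \alpha^+_\sim=\limsup_{B\to\infty}\frac{-\log p_\sim(2,B)}{\log B}.$$

Our main result is the following.

**Theorem 4.1.** *Let $n\ge0$ be an integer, and let $K\to\infty$ with $B/K\to b\in(n,n+1)$. Under Assumption 3.1,*

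$$\liminf_{K\to\infty}\frac{-\log p_\sim(K,B)}{\log K}=\min\{g_n,\alpha_\sim^-\},\qquad \limsup_{K\to\infty}\frac{-\log p_\sim(K,B)}{\log K}=\min\{g_n,\alpha_\sim^+\}.$$

The two terms describe two kinds of error. The best alternative at $c$ has reward near $\sqrt{2\log K}$, so it also stands out at contexts correlated with $c$. Screening every alternative on a G-optimal design misses it with probability about $K^{-g_n}$. No adaptive rule does better, because a positive fraction of the alternatives receive at most $n$ samples.

The remaining errors come from close contests among the few alternatives that survive. The sum and the difference of two reward functions are independent, and only the difference determines which is better. We use this in both directions: to run a two-alternative policy on the survivors without selection bias, and to embed a two-alternative problem at the top of a large one.

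Screening before selection is an established idea in R&S [21] and in adaptive sparse recovery [13]. Here an alternative is screened for contexts at which it is never observed. Appendix A gives the full proof, and Appendix B proves the other results of this section.

**Proposition 4.2.** *There is a constant $a_0>0$ with $p_\sim(2,B)\ge a_0B^{-1/2}$ for all $B\ge1$, so $\alpha^+_\sim\le1/2$. We have $\alpha^-_\sim=1/2$ if $\mathcal C$ is finite, or if $\mathcal C=[0,1]^d$ and the kernel is squared exponential. For a Matérn kernel of smoothness $\nu$ on $[0,1]^d$, we have $\alpha_\sim^-\ge\nu/(2\nu+d)$.*

**Corollary 4.3.** *Let $B/K\to b\in(n,n+1)$. If $\mathcal C$ is finite, or the kernel is squared exponential on $[0,1]^d$, then*

$$p_\sim(K,B)=K^{-\min\{g_n,\,1/2\}+o(1)}.\tag{3}$$

*The same holds for a Matérn kernel on $[0,1]^d$ whenever $g_n\le\nu/(2\nu+d)$. For both kernel families, on the cube or on a finite subset, $p_\sim(K,B)$ decays polynomially if $b>1$ and is bounded away from zero if $b<1$.*

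Thus (3) reaches the largest possible exponent, $1/2$, as soon as $\lfloor b\rfloor$ observations can explain one third of the prior variance at every context.

For finite $\mathcal C$, we have $g_n>0$ exactly when some design of size $n$ contains, for every context, a point correlated with it. The critical value of $b$ is therefore the domination number of the graph of nonzero correlations. It equals $m$ for independent contexts. The next theorem says how small a correlation can be and still count.

**Theorem 4.4.** *Fix a finite $\mathcal C$, $w$, and $\sigma$, and let the kernel, and hence $g_n$, vary with $K$. Let $B/K\to b\in(n,n+1)$. Then $p_\sim(K,B)\to0$ if and only if $g_n\log K\to\infty$.*

In practice the kernel is fitted to data. With many alternatives, this need not affect the exponent.

**Proposition 4.5.** *For finite $\mathcal C$, the rate (3) is attained by a policy that knows the prior means, the prior variances, and the noise variances, but none of the correlations.*

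## 5 SAMPLING POLICY

The policy used to prove Theorem 4.1 works in three stages and has a tuning parameter. We now describe two fully sequential policies for finite $\mathcal C$.

### 5.1 Capped GP-C-OCBA

Call $\pi^t(c)=\arg\max_k\mu_t(k,c)$ the *leader* at $c$.

**Algorithm 1** (Capped GP-C-OCBA)

1. Let $r=\lceil\log K\rceil$. Sample every alternative on a fixed design $D_0$, which may be empty. Sample each of the first $\lfloor K/r^2\rfloor$ alternatives, called the *pilot*, another $r$ times at every context.
2. While budget remains, repeat the following.
   - Find the context $c$ and the *challenger* $k\ne\pi^t(c)$ that minimize
   $$\zeta_t(k,c)=\frac{(\mu_t(\pi^t(c),c)-\mu_t(k,c))^2}{\Sigma_t(\pi^t(c),c)+\Sigma_t(k,c)}.$$
   - Put $j=\pi^t(c)$. Sample $(j,c)$ if
   $$\frac{N_t(j,c)}{\Sigma_t(j,c)}<\sum_{l\ne j}\frac{N_t(l,c)}{\Sigma_t(l,c)}\quad\text{and}\quad N_t(j,c)<r\,(N_t(k,c)+1).\tag{4}$$
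   Otherwise sample $(k,c)$.
3. Report the leaders.

The index $\zeta_t$ and the first condition in (4) are those of [4], where the initialization is left to the user. The pilot costs $O(K/\log K)$ samples and supplies a good leader from the start.

The second condition in (4) is the cap, and it is our only change to the sampling rule. Without it, each new leader must catch up with all former leaders combined, and our proof cannot control that cost. We make no claim about the uncapped rule.

### 5.2 Integrated Knowledge Gradient

IKG [6, 22], the strongest benchmark in [4], samples the pair that maximizes the expected one-step increase of $\sum_cw(c)\max_l\mu_t(l,c)$. Let $\kappa(s,d)=\mathbb E(sZ-d)_+$ for a standard normal $Z$. The expected increase from sampling $(k,c')$ is

$$\mathrm{IKG}_t(k,c')=\sum_cw(c)\,\kappa\big(s_t(k,c';c),\,d_t(k,c)\big),\tag{5}$$

where

$$s_t(k,c';c)=\frac{|\Sigma_t(c,c';k)|}{\sqrt{\Sigma_t(k,c')+\sigma^2(c')}},\qquad d_t(k,c)=\Big|\mu_t(k,c)-\max_{l\ne k}\mu_t(l,c)\Big|.$$

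## 6 CONVERGENCE ANALYSIS

### 6.1 Optimality of Capped GP-C-OCBA

Fix $\gamma\in(0,1/2]$. Call a sequence of contexts *admissible* if each term has posterior variance greater than $1/(1+\gamma)$ after observations on $D_0$ and on the preceding terms. Let $\ell(D_0,\gamma)$ be the greatest length of an admissible sequence. It is finite by (1), and it is a Gaussian analogue of the eluder dimension [23].

**Theorem 6.1.** *Let $\mathcal C$ be finite and $\liminf B/K>|D_0|+\ell(D_0,\gamma)$. Then Algorithm 1 satisfies*

$$P\big(\pi^B(c)\ne\pi^*(c)\text{ for some }c\big)\le K^{-\gamma+o(1)}.$$

*In particular, if $D_0$ is a G-optimal design of size $n$, then Algorithm 1 attains the optimal rate (3) for every $b\in(n,n+1)$.*

The first claim is proved in Appendix C. The second follows by taking $\gamma=\min\{g_n,1/2\}$, for which $\ell(D_0,\gamma)=0$. There is nothing to prove if $g_n=0$.

G-optimal designs can be hard to compute, since deciding whether $g_n>0$ is already a dominating set problem. The index makes up for an empty initial design, at a cost that does not depend on the number of contexts.

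**Proposition 6.2.** *If $\gamma<g_n$ and $v'=1/(1+\gamma)$, then*

$$\ell(\emptyset,\gamma)\le n\,\frac{\log(1+\sigma_-^{-2})}{\log\big((v'+\sigma_+^2)/(v_n+\sigma_+^2)\big)}.$$

*Proof.* We use an information gain argument in the style of [27]. For one alternative, let $Y$ be observations along an admissible sequence $c_1,\dots,c_\ell$. Let $Y'$ be separate observations on a G-optimal design of size $n$. Successive conditioning gives $\det\operatorname{Cov}(Y)\ge\prod_i(v'+\sigma^2(c_i))$. Hadamard's inequality gives $\det\operatorname{Cov}(Y\mid Y')\le\prod_i(v_n+\sigma^2(c_i))$. With $I$ denoting mutual information,

$$\ell\log\frac{v'+\sigma_+^2}{v_n+\sigma_+^2}\le2I(Y;Y')\le2I(F;Y')\le n\log(1+\sigma_-^{-2}).\qquad∎$$

### 6.2 Failure of Static Allocations and IKG

From now on, let $u=\sqrt{2\log K}$ and let $\bar\Phi$ be the standard normal tail. We use a classical fact [16]: $u$ times the gap between the two largest of $K$ independent standard normals converges in law to a unit exponential.

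**Lemma 6.3.** *Fix $c$ and $A<\infty$. Suppose that for all large $K$, with probability at least $1/2$, the alternative $\pi^*(c)$ receives at most $A\log K$ samples in total. Then $\liminf PFS^B(c)>0$.*

*Proof.* Let $j=\pi^B(c)$, $M=\max_{k\ne j}F(k,c)$, and $Z=(F(j,c)-\mu_B(j,c))/\sqrt{\Sigma_B(j,c)}$. Given the history and $M$, the variable $Z$ is standard normal.

Let $E$ be the event that $j$ has at most $A\log K$ samples, $0<F(j,c)-M<3/u$, and $Z\ge-2$. Since $e^{-3}+\bar\Phi(2)<0.1$, we have $P(E)\ge0.4-PFS^B(c)$ for large $K$.

On $E$, the quantity $h=3/(u\sqrt{\Sigma_B(j,c)})$ is at most a constant $h_0$, by (1). Replacing $Z$ by $Z-h$ turns an outcome in $E$ into a false selection. It multiplies the normal density by at least $\theta=e^{-2h_0-h_0^2/2}$. Hence $PFS^B(c)\ge\theta\,(0.4-PFS^B(c))$. ∎

**Theorem 6.4.** *In each of the following cases, $\liminf PFS^B(c)>0$ for every $c$.*

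1. *The allocation is chosen before sampling, and $B=O(K\log K)$.*
2. *$\mathcal C$ is finite, $|\Sigma_0(c,c')|<1$ for $c\ne c'$, $B=O(K)$, and the policy is IKG started with Step 1 of Algorithm 1.*

Part 1 parallels a non-contextual result of [14]. Part 2 reflects the tendency of one-step rules to undervalue information that takes many samples to accumulate [8]. We show in Appendix C that, with probability at least $1/2$, IKG gives the best alternative only $O(\log K)$ samples.

## 7 EXAMPLES

The following values are computed from (3). We have not run simulations. With constant noise variance $\sigma^2$,

$$g_1=\frac{\rho^2}{1+\sigma^2-\rho^2},\qquad \rho=\max_{c'}\min_c|\Sigma_0(c,c')|.$$

Take $\sigma^2=1$ and $1<b<2$.

| Contexts and kernel | $g_1$ | Optimal $PFS$ |
|---|---|---|
| A single context | $1$ | $K^{-1/2+o(1)}$ |
| $[0,1]$, kernel $e^{-(c-c')^2/2}$ | $0.637\ldots$ | $K^{-1/2+o(1)}$ |
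| $[0,1]$, kernel $e^{-2(c-c')^2}$ | $0.225\ldots$ | $K^{-0.225\ldots+o(1)}$ |
| $m\ge2$ independent contexts | $0$ | bounded away from $0$ |

In the second row, a whole interval of contexts has the same exponent as a single context. On any $m$-point grid in that interval, Algorithm 1 attains this exponent with $(1+\varepsilon)K$ samples. C-OCBA needs at least $mK$ samples just to form its sample means.

## 8 CONCLUSION

When many alternatives are drawn from a common GP, contextual R&S separates into screening on a G-optimal design and comparison of two alternatives. The resulting rate is optimal among all adaptive policies and shows how the kernel saves samples. For finitely many contexts, a capped GP-C-OCBA with a suitable initialization attains it, while IKG with the same initialization fails under the conditions of Theorem 6.4.

Our results are asymptotic and prior-averaged, and convergence may be slow when $g_n$ is small. We have not treated integer $b$ or the uncapped rule. For Matérn kernels on a continuum, we have only bounded the two-alternative exponent.

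## A PROOF OF THEOREM 4.1

In all appendices, $\varepsilon\in(0,1/40)$ is fixed and $K$ is large. Constants may depend on the model and on $\varepsilon$, except that the constant in $O(\varepsilon)$ does not depend on $\varepsilon$. We use three elementary estimates.

- For fixed $x>0$, we have $\bar\Phi(xu)\le K^{-x^2}$ and $\bar\Phi(xu)=K^{-x^2+o(1)}$.

- For fixed $x,\eta>0$, a binomial variable with mean at most $K^{x-\eta}$ exceeds $K^x$ with probability at most $(eK^{-\eta})^{K^x}=O(1/K)$.

- The posterior mean from a fixed design $D$ has the form $\mu_D(c)=\langle a_c,Z\rangle$. Here $Z$ is the whitened observation vector, which is standard normal in $\mathbb R^{|D|}$, and $\|a_c\|^2=1-\Sigma_D(c)\le1$. Hence

$$P\Big(\sup_c\mu_D(c)\ge xu\Big)\le P(\|Z\|\ge xu)\le K^{-x^2+o(1)}.\tag{6}$$

The next lemma is used in both halves of the proof.

**Lemma A.1.** *Let $H=F(k,\cdot)-F(l,\cdot)$, and let $S$ be a function known to the policy. From the difference of one sample of $(k,c)$ and one of $(l,c)$, the policy can generate an observation of either $(S(c)+H(c))/2$ or $(S(c)-H(c))/2$ with independent $\mathcal N(0,\sigma^2(c))$ noise. If $S$ is an independent centered GP with kernel $2\Sigma_0$, then $(S+H)/2$ and $(S-H)/2$ are independent draws from the prior.*

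*Proof.* If $Y$ is the difference, then $(S(c)\pm Y)/2$ has noise variance $\sigma^2(c)/2$. Add independent noise of the same variance. The last claim follows by computing covariances. ∎

### A.1 The Upper Bound

The bound is trivial for $n=0$, so let $n\ge1$. Take any two-alternative policy with budget $R=\lfloor K^{1-9\varepsilon}\rfloor$, and let $e(c)$ be its $PFS$ at $c$.

A *duel* between $k$ and $l$ runs this policy on $(S\pm H)/2$, with an independently generated $S$ as in Lemma A.1. A duel costs at most $2R$ samples and misjudges the sign of $H(c)$ with probability $e(c)$. Both $H$ and the outcome of the duel are jointly independent of $F(k,\cdot)+F(l,\cdot)$.

Let $D_1$ be G-optimal of size $n$. By Lemma 3.2 there is a design $D_2$ with $\max_c\Sigma_{D_2}(c)\le\varepsilon^2/2$. Write $\mu^{(i)}(k,\cdot)$ for the posterior mean computed from the observations on $D_i$ alone. The policy has three stages.

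1. Sample every alternative on $D_1$. Alternative $k$ *survives* if $\sup_c\mu^{(1)}(k,c)\ge\varepsilon u$.
2. Sample every survivor on $D_2$. A survivor $k$ is *eligible at $c$* if $\mu^{(2)}(k,c)\ge(1-2\varepsilon)u$. It is a *finalist* if it is eligible somewhere.
3. Run a duel between every two finalists. At $c$, report the eligible alternative that beats all other eligible alternatives at $c$.

If the budget runs out or no such alternative exists, the report is arbitrary. For the analysis, generate the second-stage data for all alternatives and the duels for all pairs in advance.

By (6) and the binomial bound, with probability $1-O(1/K)$ there are at most $K^{1-\varepsilon^2/2}$ survivors and $K^{4\varepsilon}$ finalists. The cost is then at most

$$nK+|D_2|K^{1-\varepsilon^2/2}+K^{1-\varepsilon}\le B.$$

Fix $c$ and consider four events.

- (a) $\max_kF(k,c)<(1-\varepsilon)u$. This has probability at most $\exp(-K\bar\Phi((1-\varepsilon)u))=O(1/K)$.
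- (b) Some $k$ has $F(k,c)-\mu^{(1)}(k,c)>(1-2\varepsilon)u$. This difference is centered normal with variance at most $v_n$, so the probability is at most $K^{1-(1-2\varepsilon)^2/v_n}$.
- (c) Some $k$ has $|F(k,c)-\mu^{(2)}(k,c)|>\varepsilon u$. This has probability at most $2/K$.
- (d) Some pair with $F(k,c)+F(l,c)\ge2(1-3\varepsilon)u$ has a duel that is wrong at $c$. By independence, the probability is at most $K^{2-2(1-3\varepsilon)^2}e(c)\le K^{12\varepsilon}e(c)$.

Suppose none of these occurs and the budget suffices. Then $\pi^*(c)$ survives and is eligible at $c$. Every alternative eligible at $c$ has reward at least $(1-3\varepsilon)u$ there, so $\pi^*(c)$ wins all the relevant duels. The bounds are uniform in $c$. Integrating or maximizing over $c$, and then optimizing the two-alternative policy, gives

$$p_\sim(K,B)\le K^{-g_n+O(\varepsilon)}+K^{12\varepsilon}\,p_\sim\big(2,\lfloor K^{1-9\varepsilon}\rfloor\big)+O(1/K).\tag{7}$$

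### A.2 The Screening Lower Bound

**Lemma A.2.** *Let $y,v>0$ and $z\ge0$. For any policy, let $X(c)$ count the alternatives with $\Sigma_B(k,c)\ge v$ and $\mu_B(k,c)\ge-z$. Then*

$$PFS^B(c)\ge\bar\Phi\Big(\frac{y+z}{\sqrt v}\Big)\Big(\mathbb EX(c)-1-K^2\bar\Phi(y)\Big).$$

*Proof.* Let $q=\bar\Phi((y+z)/\sqrt v)$, and let $Q$ be the posterior probability that all rewards at $c$ are at most $y$. Each counted alternative exceeds $y$ with posterior probability at least $q$. By posterior independence, it is the best with posterior probability at least $qQ$. At least $X(c)-1$ of the counted alternatives are not selected, so $PFS^B(c)\ge q\,\mathbb E[Q(X(c)-1)]$. Finally, $Q(X(c)-1)\ge X(c)-1-K(1-Q)$ and $\mathbb E(1-Q)\le K\bar\Phi(y)$. ∎

Fix $0<\beta<1-b/(n+1)$. On every sample path, at least $\beta K$ alternatives receive at most $n$ samples. Each of them has a context with posterior variance at least $v_n$. By Lemma 3.2, its variance is at least $(1-\varepsilon)v_n$ on a ball around that context, whose radius depends only on $\varepsilon$ and the model. By compactness and full support, all balls of that radius have $w$-measure at least some $w_0>0$.

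Apply Lemma A.2 with $v=(1-\varepsilon)v_n$, $z=\varepsilon u$, and $y=(1+\varepsilon)u$. Since $\mathbb E\mu_B(k,c)^2\le1$, we have $P(\mu_B(k,c)<-z)\le(\varepsilon u)^{-2}$. Therefore $\int\mathbb EX\,dw\ge(\beta w_0-o(1))K$. Also $K^2\bar\Phi(y)=o(K)$. As $PFS_M^B\ge PFS_E^B$, we obtain

$$p_\sim(K,B)\ge K^{1-(1+2\varepsilon)^2/((1-\varepsilon)v_n)-o(1)}\ge K^{-g_n-O(\varepsilon)}.\tag{8}$$

### A.3 The Embedding Lower Bound

Take any policy for $K$ alternatives with budget $B$. We build from it a policy for two real alternatives, whose difference we denote by $H$.

Partition $\mathcal C$ into finitely many measurable cells $U_1,\dots,U_J$, with points $c_i$ such that $\Sigma_0(c,c_i)\ge1-\varepsilon$ on $U_i$. Let $S$ be a centered GP with kernel $2\Sigma_0$, and let $F_3,\dots,F_K$ be prior draws. Take these independent of each other and of $H$. Define

$$A_i=\Big\{\inf_{U_i}S\ge2(1+3\varepsilon)u\Big\}\cap\Big\{\max_{l\ge3}\sup_{\mathcal C}F_l\le(1+\varepsilon)u\Big\}.$$

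The Borell–TIS inequality [1, Theorem 2.1.1] states that $\mathbb E\sup F_l<\infty$ and $P(\sup F_l>\mathbb E\sup F_l+x)\le e^{-x^2/2}$ for $x>0$. So the second event has probability tending to one.

For the first event, write $S=S(c_i)\Sigma_0(\cdot,c_i)+S^\perp$, where $S^\perp$ is almost surely bounded and independent of $S(c_i)$. It suffices that $\inf S^\perp\ge-2\varepsilon u$ and $S(c_i)\ge2(1+4\varepsilon)u/(1-\varepsilon)$. Since $S(c_i)$ has variance $2$,

$$P(A_i)\ge K^{-2-O(\varepsilon)}.$$

For each $i$, the new policy makes one run as follows. It draws $(S,F_3,\dots,F_K)$ conditionally on $A_i$. It forms the $K$ functions $(S+H)/2,(S-H)/2,F_3,\dots,F_K$ and labels them by a uniformly random permutation. It then runs the given policy on them, using Lemma A.1 for the two *planted* functions $(S\pm H)/2$. For $c\in U_i$, the run declares $H(c)>0$ exactly when $(S+H)/2$ is selected at $c$.

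On $A_i\cap\{|H(c)|\le2\varepsilon u\}$, the planted functions are the top two at $c$. A wrong declaration is then a false selection. Without the conditioning on $A_i$, the labeled functions follow the prior, and the planted labels are independent of these functions and of the selection. Since $A_i$ is independent of $H$, the run has the law of this unconditioned experiment given $A_i$. Hence

$$P\big(\text{wrong declaration at }c,\ |H(c)|\le2\varepsilon u\big)\le\frac{PFS^B(c)}{\binom K2P(A_i)}\le K^{O(\varepsilon)}PFS^B(c).$$

To handle large $|H(c)|$, the new policy also samples both real alternatives on $D_2$. From these samples it forms the posterior mean $\hat H$ of $H$, which satisfies $P(|\hat H(c)-H(c)|>\varepsilon u)\le2/K$. It reports the sign of $\hat H(c)$ if $|\hat H(c)|>\varepsilon u$, and the declaration otherwise. When $|\hat H(c)-H(c)|\le\varepsilon u$, the first option is correct, and the second is used only if $|H(c)|\le2\varepsilon u$.

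The new policy takes at most $2JB+2|D_2|\le CK$ samples, for an integer constant $C$. Thus $p_\sim(2,CK)\le K^{O(\varepsilon)}p_\sim(K,B)+2/K$. Proposition 4.2, whose proof is independent of this appendix, shows that the last term is negligible. Therefore

$$p_\sim(K,B)\ge K^{-O(\varepsilon)}\,p_\sim(2,CK).\tag{9}$$

### A.4 Completing the Proof

The function $p_\sim(2,\cdot)$ is monotone, and consecutive terms of each of the sequences $CK$ and $\lfloor K^{1-9\varepsilon}\rfloor$ have ratio tending to one. So the lower and upper limits defining $\alpha_\sim^\pm$ are unchanged along either sequence. Take logarithms in (7), (8), and (9), and use $\alpha_\sim^+\le1/2$ to discard the $O(1/K)$ term. Letting $K\to\infty$ and then $\varepsilon\to0$ proves the theorem. ∎

## B PROOFS OF THE OTHER RESULTS OF SECTION 4

### B.1 Proof of Proposition 4.2

Suppose a non-adaptive Gaussian experiment leaves a fraction $v$ of the variance of a centered normal variable unexplained. By the bivariate normal orthant formula, the Bayes error for its sign is $\arcsin(\sqrt v)/\pi$. This lies between $\sqrt v/\pi$ and $\sqrt v/2$.

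For the lower bound, fix $c$ and reveal both $F(2,\cdot)$ and the residual $R$ in (2) for alternative 1. Any sample of alternative 1 can then be simulated from an observation of $F(1,c)$ with noise variance $\sigma_-^2$, by scaling it and adding known terms and noise. Taking $B$ such observations leaves the fraction $1/(2+2B/\sigma_-^2)$ of the variance of $F(1,c)-F(2,c)$. This proves the first claim.

Sampling both alternatives on a G-optimal design gives $p_\sim(2,2N)\le\sqrt{v_N}/2$. For finite $\mathcal C$, (1) gives $v_N\le\sigma_+^2/\lfloor N/m\rfloor$, so $\alpha_\sim^-=1/2$.

On the cube, suppose the spectral measure of the kernel has a finite moment of order $2s$. This holds for every $s>0$ in the squared exponential case and for $0<s<\nu$ in the Matérn case. Split the cube into cells of side $h$. In each cell, interpolate by polynomials on a rescaled copy of a fixed tensor grid with $\lceil s\rceil$ points per axis.

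The interpolation weights are bounded, and polynomials of degree less than $\lceil s\rceil$ are reproduced. The interpolation error for $c\mapsto e^{i\xi\cdot c}$ is therefore $O(\min\{1,|h\xi|^{\lceil s\rceil}\})=O(|h\xi|^s)$. Integrating its square against the spectral measure gives mean squared error $O(h^{2s})$ for $F$. With $\lceil h^{-2s}\rceil$ replications per node, the noise adds $O(h^{2s})$. Thus $v_N=O(N^{-2s/(2s+d)})$ and $\alpha_\sim^-\ge s/(2s+d)$. Let $s\to\infty$ or $s\to\nu$. ∎

### B.2 Proof of Corollary 4.3

The rates follow from Theorem 4.1 and Proposition 4.2. Both kernel families are strictly positive, so $g_1>0$ by compactness. This gives polynomial decay for $b>1$.

For $b<1$, at least $K-B$ alternatives are never sampled. Apply Lemma A.2 with $v=1$, $z=0$, and $K\bar\Phi(y)=(1-b)/2$. It gives $PFS^B(c)\ge(1-b)^2/4-o(1)$ uniformly in $c$. ∎

### B.3 Proof of Theorem 4.4

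*Necessity.* Suppose $g_n\log K$ is bounded along a subsequence, so that $1-v_n\le C/u^2$ there. The process $\mu_t(k,c)$ is a martingale, and $\Sigma_{t+1}(k,c)$ is known once the next pair has been chosen. Let $\tau$ be the first $t<B$ with $\Sigma_{t+1}(k,c)<v_n$, and let $\tau=B$ if there is none. Then $\tau$ is a stopping time, and

$$\mathbb E\mu_\tau(k,c)^2=\mathbb E[1-\Sigma_\tau(k,c)]\le C/u^2.$$

Hence $P(\Sigma_B(k,c)\ge v_n,\ \mu_B(k,c)<-A/u)\le C/A^2$ for every $A>0$.

Take $\beta$ as in Section A.2, and let $w_0=\min_cw(c)$. Choose $A$ with $C/A^2\le\beta w_0/4$, and choose $y$ with $K\bar\Phi(y)=\beta w_0/4$. Lemma A.2 with $v=v_n$ and $z=A/u$ gives

$$PFS_E^B\ge\bar\Phi\Big(\frac{y+A/u}{\sqrt{v_n}}\Big)\Big(\frac{\beta w_0K}2-1\Big).$$

Here $y/u\to1$, and the argument of $\bar\Phi$ is $y+O(1/u)$. The first factor is therefore of order $1/K$, and the bound stays away from zero.

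*Sufficiency.* Now $x_K=u\sqrt{1-v_n}/2\to\infty$. Use the policy of Section A.1, but let $k$ survive when its whitened first-stage data satisfy $\|Z_k\|\ge x_K$. The expected number of survivors is $o(K)$, so the budget suffices with probability tending to one.

Take $D_2$ to be equal replications at all contexts, and use the equal-replication policy from Section B.1 for the duels. The finalist count and the bounds for (a), (c), and (d) are then uniform in the kernel. The bound for (d) is $O(K^{12\varepsilon-(1-9\varepsilon)/2})=o(1)$.

It remains to show that $a=\pi^*(c)$ survives. Given all rewards at $c$, the variable $\mu^{(1)}(a,c)/\sqrt{1-\Sigma_{D_1}(c)}$ is normal with mean $F(a,c)\sqrt{1-\Sigma_{D_1}(c)}$ and variance at most one. Outside event (a), this mean is at least $2(1-\varepsilon)x_K$. The variable is at most $\|Z_a\|$, so $a$ survives with probability tending to one. ∎

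### B.4 Proof of Proposition 4.5

Let $n\ge1$. Sample $\lceil\sqrt K\rceil$ alternatives once at every context, and let them survive automatically. Estimate each correlation by the average product of the corresponding observations, and project onto the correlation matrices. By Bernstein's inequality, the estimate has error $O(K^{-1/8})$ with probability $1-O(1/K)$.

Use this estimate to choose $D_1$ and to compute $\mu^{(1)}$ for the other alternatives. Given an estimate of that accuracy, $\mu^{(1)}(k,c)$ and $F(k,c)-\mu^{(1)}(k,c)$ are centered normal. By continuity, their variances are at most $1+o(1)$ and $v_n+o(1)$. A union bound over contexts gives the same survivor count as in Section A.1, and the bound for (b) changes by a factor $K^{o(1)}$.

For $\mu^{(2)}$, use sample means of $\lceil2\sigma_+^2/\varepsilon^2\rceil$ replications per context. The bound for (c) is unchanged. The expected number of finalists is at most $mK^{1-(1-2\varepsilon)^2/(1+\varepsilon^2/2)}\le mK^{4\varepsilon-3\varepsilon^2}$, which suffices.

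Decide each duel by the signs of averaged differences under equal allocation. This uses differences only and has $e(c)=O(R^{-1/2})$. The policy thus has exponent at least $\min\{g_n,1/2\}-O(\varepsilon)$. These bounds are uniform over the compact set of correlation matrices, so letting $\varepsilon$ tend to zero slowly with $K$ proves the claim. ∎

## C PROOFS OF THEOREMS 6.1 AND 6.4

### C.1 Proof of Theorem 6.1

Write $\ell=\ell(D_0,\gamma)$ and $L=(1-3\varepsilon)^2(1+\gamma)u^2$. Let the algorithm run indefinitely. Let $T$ be the first time, from the end of Step 1 onward, at which all indices $\zeta_t$ are at least $L$.

*Reaching level $L$ is enough.* At time $T$, the posterior probability that some leader is wrong is at most $mK\bar\Phi(\sqrt L)\le K^{-\gamma+O(\varepsilon)}$.

Suppose $T\le B$, and suppose that at time $B$ the alternative $\pi^T(c)$ has posterior probability greater than $1/2$ of being best. Then it has the largest posterior mean, so $\pi^B(c)=\pi^T(c)$. By Markov's inequality,

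$$P\big(T\le B,\ \pi^B(c)\ne\pi^*(c)\big)\le3\,P\big(T\le B,\ \pi^T(c)\ne\pi^*(c)\big).$$

It therefore suffices to prove $P(T>B)\le K^{-1/2+O(\varepsilon)}$.

*A good event.* Generate in advance an infinite list of observations for each pair. Call a non-pilot alternative *quiet* if, for every design $D$ with $|D|\le|D_0|+\ell$, the posterior mean from the corresponding initial segments of its lists is at most $\varepsilon u$ everywhere. Put

$$\mathcal H_c=\{k:F(k,c)\ge(1-2\varepsilon)u\},\qquad\Delta=K^{-1/2+5\varepsilon}.$$

Consider the following events.

- (G1) $|F(k,c)-\mu_t(k,c)|\le3u\sqrt{\Sigma_t(k,c)}$ for all $k$, $c$, and $t\le K^2$.
- (G2) At each context, some pilot alternative has reward at least $(1-\varepsilon/2)u$.
- (G3) At most $2K/r^2$ alternatives are not quiet, and $|\mathcal H_c|\le K^{4\varepsilon}$ for every $c$.
- (G4) For every $c$, the rewards at $c$ of any two members of $\mathcal H_c$ differ by at least $\Delta$.

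Each standardized posterior error is standard normal, so (G1) fails with probability $O(K^{-6})$. The pilot has $K^{1-o(1)}$ members, so (G2) fails with probability $O(1/K)$. The same holds for (G3), by (6), a union bound over finitely many designs, and the binomial bound. By independence of the sum and the difference of two rewards, (G4) fails with probability at most

$$mK^{2-2(1-2\varepsilon)^2}\Delta\le mK^{-1/2+13\varepsilon}.$$

Assume all four events. Pilot alternatives have posterior variance at most $\sigma_+^2/r$. So (G1) and (G2) give, from the end of Step 1 until time $K^2$,

$$\mu_t(\pi^t(c),c)\ge(1-\varepsilon)u\quad\text{for all }c.\tag{10}$$

We now count the samples taken before $\min\{T,K^2\}$, as in leader–challenger analyses such as [9]. Consider one such step, with context $c$, leader $j$, and challenger $k$. We suppress $t$ and $c$, and write $N_l$, $\mu_l$, $\Sigma_l$, and $F_l$ for the quantities of alternative $l$.

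*The leader is precise when the challenger is sampled.* In that case we claim

$$\Sigma_j\le\sigma_+^2/\max\{r,N_k\}.\tag{11}$$

If the second condition in (4) fails, this follows from (1). If the first fails, (1) gives

$$\frac{\sigma_+^2}{\Sigma_j^2}\ge\frac{N_j}{\Sigma_j}\ge\sum_{l\ne j}\frac{N_l}{\Sigma_l}\ge\frac{\max_{l\ne j}N_l^2}{\sigma_+^2}.$$

Some pilot alternative other than $j$ has $N_l\ge r$, so (11) follows.

*Quiet alternatives.* A quiet alternative with at most $\ell$ samples after Step 1 is not a leader, by (10). If it is sampled, it is the challenger, and (10) and (11) give

$$(1-2\varepsilon)^2u^2\le(\mu_j-\mu_k)^2<L\,(\Sigma_k+\sigma_+^2/r).$$

For large $K$ this forces $\Sigma_k>1/(1+\gamma)$. By induction, its sampled contexts form an admissible sequence. It therefore receives at most $\ell$ samples after Step 1.

*Other alternatives.* Let $i\in\{j,k\}$ be the sampled alternative, and suppose $x=N_i/r-1>0$. Then both $\Sigma_j$ and $\Sigma_k$ are at most $\sigma_+^2/x$. If $i=k$, this follows from (1) and (11). If $i=j$, it follows from (1), because the cap gives $N_k>x$.

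Since $L\le2u^2$, we get $\mu_j-\mu_k\le2u\sigma_+/\sqrt x$. By (G1) and (10),

$$\min\{F_j,F_k\}\ge(1-\varepsilon)u-\frac{5u\sigma_+}{\sqrt x},\qquad|F_j-F_k|\le\frac{8u\sigma_+}{\sqrt x}.$$

If $x\ge(5\sigma_+/\varepsilon)^2$, both alternatives lie in $\mathcal H_c$, and (G4) gives $x\le(8u\sigma_+/\Delta)^2$. So the pair $(i,c)$ receives $O(r)$ samples if $i\notin\mathcal H_c$, and $O(ru^2/\Delta^2)$ samples otherwise. By (G3), the alternatives that are not quiet receive

$$O(K/r)+O(ru^2K^{1-6\varepsilon})=o(K)$$

samples in total.

Adding these counts gives $\min\{T,K^2\}\le(|D_0|+\ell+o(1))K$. Hence $T\le B$ on the good event. Letting $\varepsilon\to0$ completes the proof. ∎

### C.2 Proof of Theorem 6.4

*Part 1.* The best alternative at $c$ is uniformly distributed and independent of the allocation. Its expected number of samples is at most $B/K=O(\log K)$. Markov's inequality and Lemma 6.3 give the claim.

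*Part 2.* Fix $c_0$ and let $a=\pi^*(c_0)$. With probability tending to one, (G1) and (G2) hold and $|F(k,c)|\le2u$ for all $k$ and $c$. We work on this event. Then (10) holds, and $|\mu_t(k,c)|\le5u$. Below, $C$ denotes a constant that may change from line to line.

The function $\kappa$ is decreasing in $d$. For $d\ge0$, $s>0$, and $\lambda\ge1$, it satisfies

$$s\,\bar\Phi(d/s+1)\le\kappa(s,d)\le s\,e^{-d^2/(2s^2)},\qquad\kappa(\lambda s,d)\ge\lambda\kappa(s,d).$$

At every time up to $B$, some alternative has at most $B/K=O(1)$ samples. By (1) and (5), the largest IKG factor is therefore at least $K^{-C}$.

*A heavily sampled pair is chosen only in a near tie.* Suppose IKG samples $(a,c')$ when $N_t(a,c')=N\ge1$. Let $c$ give the largest term in (5), and write $s=s_t(a,c';c)\le1$ and $d=d_t(a,c)$. That term is at least $K^{-C}/m$, so $d\le Cus$.

Let $j$ have the largest posterior mean at $c$ among the alternatives other than $a$. One of $a$ and $j$ is the leader at $c$, and $d_t(j,c)\le d$. For $i\in\{a,j\}$ we must have $s_t(i,c;c)\le ms$, since otherwise

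$$\mathrm{IKG}_t(i,c)>m\,w(c)\,\kappa(s,d)\ge\mathrm{IKG}_t(a,c').$$

Hence $\Sigma_t(a,c)$ and $\Sigma_t(j,c)$ are at most $Cs$. By Cauchy–Schwarz and (1),

$$s^2\le\Sigma_t(a,c)\,\Sigma_t(a,c')/\sigma_-^2\le Cs/N,$$

so $s\le C/N$. Thus, for each $\delta\in(0,1)$, there is a constant $A$ such that $N\ge Au^2$ implies

$$\max\{\Sigma_t(a,c),\Sigma_t(j,c)\}\le\delta^2/u^2,\qquad|\mu_t(a,c)-\mu_t(j,c)|\le\delta/u.\tag{12}$$

It remains to show that (12) is unlikely ever to occur.

*The case $c\ne c_0$.* By (10), (12), (G1), and (G2), the alternative $a$ has reward at least $(1-2\varepsilon)u$ at both $c$ and $c_0$. Let $\rho=\Sigma_0(c,c_0)<1$. The probability that any alternative does so is at most $K^{1-2(1-2\varepsilon)^2/(1+\rho)}$. This tends to zero if $\varepsilon$ is small enough.

*The case $c=c_0$.* Suppress $c_0$, and define $y$ by $K\bar\Phi(y)=10$. Then $K\bar\Phi(y+x/u)\to10e^{-x}$ for each fixed $x$. If (12) occurs, so does one of the following three events.

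- (i) $\max_kF(k)<y+1/u$. The probability of this tends to $e^{-10/e}<0.03$.

- (ii) Some $k$ with $F(k)\ge y+1/u$ has $\Sigma_t(k)\le\delta^2/u^2$ and $\mu_t(k)<y$ at some $t\le B$. For each $k$, condition at the first time its posterior satisfies these two inequalities. Since $\bar\Phi(z+h)\le e^{-h^2/2}\bar\Phi(z)$ for $z,h\ge0$, the posterior probability of $F(k)\ge y+1/u$ is at most $e^{-1/(2\delta^2)}$ times that of $F(k)\ge y$. Summing over $k$ bounds the probability of (ii) by $10e^{-1/(2\delta^2)}$.

- (iii) At some $t\le B$, two alternatives have variances at most $\delta^2/u^2$ and means within $\delta/u$ of each other, with one mean at least $y$. Condition at the first such time. With probability at least $0.4$, both rewards are within $\delta/u$ of their posterior means. They are then both at least $y-2\delta/u$ and within $3\delta/u$ of each other. The normal density is $O(u/K)$ above $y-2\delta/u$, so the prior expected number of such pairs of rewards is $O(\delta)$. Hence (iii) has probability $O(\delta)$.

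For small $\delta$ and large $K$, the probabilities of all the exceptional events sum to less than $1/2$. Step 1 gives each pair $O(\log K)$ samples. So, with probability at least $1/2$, the alternative $a$ receives $O(\log K)$ samples in total. Lemma 6.3 completes the proof. ∎
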